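\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{rk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gR}{\gamma_{\mathrm R}}
\newcommand{\gc}{\gamma_{\mathrm c}}

\begin{document}
\title{Rank-One Signals in Colored Noise: Dimension-Free Near-Optimality of Roy's Largest Root Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the detection of a non-random rank-one signal, of unknown direction and waveform, in complex Gaussian noise of unknown covariance. The detector has $p$ observations and $n$ noise-only samples of dimension $m\le n$. We first show that, at every signal-to-noise ratio (SNR), the leading eigenvalue of the $F$-matrix retains all but at most $\log\min(m,p)$ nats of the Kullback--Leibler divergence in the whole spectrum. We then compare Roy's largest root test with all detectors of false alarm rate at most $\alpha$, invariant or not, each judged by its worst case. Fix the required detection probability, let $n-m\ge c_0\min(m,p)$ for a fixed $c_0>0$, and let $A=\min\{\log(1/\alpha),n-m\}$ be large. Then Roy's test needs at most $1+C(\log A)/A$ times the SNR of the best detector, where $C$ does not depend on $m,n,p$ or $\alpha$. As a function of $A$, this is optimal up to the factor $\log A$. In contrast, if $n-m$ and $\alpha$ stay fixed while $\min(m,p)$ grows, Roy's test loses a factor of at least $\min(m,p)^{1-o(1)}$.
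\end{abstract}

\section{Introduction}
When the noise covariance is unknown, a receiver usually whitens its observations with an estimate formed from noise-only samples. The whitened sample covariance is an $F$-matrix, which is non-central when a non-random signal is present. Roy's test \cite{roy} compares its leading eigenvalue with a threshold. Dharmawansa, Atapattu, Evans and Sithamparanathan \cite{source} found the exact receiver operating characteristic (ROC) of this test for a rank-one signal, and described its high dimensional behavior. Their choice of statistic rests on the widely held view that the largest root is the right one for rank-one alternatives \cite{kritchman,jn}.

Taken literally, this view is false. Pillai's trace is the locally best invariant test \cite{schwartz}, and it outperforms Roy's test on weak rank-one signals in exact computations \cite{shimizu}. In high dimensions, the spectrum has nontrivial power below the phase transition, where the leading eigenvalue has none \cite{jo}. Moreover, the Hunt--Stein theorem fails for the full linear group \cite{eaton}, so the best detector need not be a function of the eigenvalues at all.

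The existing theoretical comparisons concern particular limits. Bahadur slopes in fixed dimension are given in \cite{hsieh}, and error exponents in white noise in \cite{bianchi}. When $m,n,p$ grow proportionally, the eigenvalue detection threshold is studied in \cite{nadakuditi,jo}. Above that threshold, the leading eigenvalue is asymptotically sufficient, within the spectrum, for local inference on the signal strength \cite{djo}. To our knowledge, no earlier result bounds the loss of Roy's test uniformly over the system parameters.

This paper gives such bounds for complex Gaussian noise. Theorem~\ref{t1} shows that, given the leading eigenvalue, the likelihood ratio of the remaining eigenvalues has second moment at most $\min(m,p)$. Theorem~\ref{t2} turns this into an explicit finite dimensional comparison with an arbitrary detector. Our main result, Theorem~\ref{t3}, concerns the SNRs $\gR$ and $\gamma_*$ at which Roy's test and the best detector guarantee a fixed detection probability. If $n-m\ge c_0\min(m,p)$ and $A=\min\{\log(1/\alpha),n-m\}$ is large, then
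\[
1\le \gR/\gamma_*\le 1+C(\log A)/A .
\]
The same constant serves small and large arrays, and singular and non-singular $F$-matrices. Theorem~\ref{t4} shows that the rate in $A$ is optimal up to the logarithm, and that the condition on $n-m$ cannot be dropped. In particular, Roy's test is far from optimal for large systems in the configuration $n=m$ singled out in \cite{source}.

Several tools are borrowed. The FKG inequality was applied to these eigenvalues in \cite{po}, and the joint convexity of Roy's acceptance region was used in \cite{ep}. The priors in Section~\ref{s4} are complex versions of those of Kiefer and Schwartz \cite{ks}. Second moment bounds below the phase transition appear in \cite{pwbm}, and we treat the spike as a boundary term of a tridiagonal model as in \cite{bv}.

{\it Notation}: The Hermitian transpose is $(\cdot)^\dagger$, the Euclidean or operator norm is $\|\cdot\|$, and $\preceq$ is the Loewner order. We write $\Delta$ for the Vandermonde determinant and $h_k$ for the complete homogeneous symmetric polynomial of degree $k$. For a matrix, $h_k$ is evaluated at its eigenvalues. Gamma laws have unit scale. The words increasing and decreasing are meant weakly and coordinatewise. Positive constants $c,C$ may change from line to line.

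\section{Detection Problem Formulation}
The observations and the noise-only samples are
\[
\bs X=\bs M+\bs\Sigma^{1/2}\bs Z\in\mathbb C^{m\times p},\quad
\bs W=\bs\Sigma^{1/2}\bs Z'\in\mathbb C^{m\times n},
\]
where $n\ge m$, the entries of $\bs Z,\bs Z'$ are independent $\mathcal{CN}(0,1)$, and $\bs\Sigma\succ0$ is unknown. Under $\mathcal H_0$ we have $\bs M=\bs 0$. Under $\mathcal H_1$, the matrix $\bs M$ is unknown and of rank one, with SNR $\gamma=\tr(\bs\Sigma^{-1}\bs M\bs M^\dagger)$.

A detector is any measurable function $\phi(\bs X,\bs W)\in[0,1]$. We say that it \emph{achieves} $(\alpha,\beta,\gamma)$ if $\E\phi\le\alpha$ under $\mathcal H_0$ for every $\bs\Sigma$, and $\E\phi\ge\beta$ for every $\bs\Sigma$ and every rank-one $\bs M$ of SNR at least $\gamma$. For $0<\alpha<\beta<1$, let $\gamma_*$ be the infimum of the $\gamma$ for which some detector achieves $(\alpha,\beta,\gamma)$. Let $\gR$ be the same quantity for Roy's test of level $\alpha$, whose detection probability we denote by $P_D(\alpha,\gamma)$.

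\begin{rk}
In \cite{source} the columns of $\bs M$ are equal, but the analysis there uses only that $\bs M$ has rank one. A known waveform should be integrated coherently. A unitary rotation of the observations then gives the present model with one observation and $n+p-1$ noise-only samples.
\end{rk}

Put $q=\min(m,p)$, $a=n-m$, $b=|p-m|$ and $N=n+p$. Let $\lambda_1>\dots>\lambda_q$ be the nonzero eigenvalues of $(\bs W\bs W^\dagger)^{-1}\bs X\bs X^\dagger$, and let $x_i=\lambda_i/(1+\lambda_i)$. By \cite{james}, the null density of $\bs x$ is proportional to
\begin{equation}\label{null}
\Delta^2(\bs x)\prod_{i=1}^q w(x_i),\qquad w(x)=x^b(1-x)^a,
\end{equation}
and its likelihood ratio under $\mathcal H_1$ is
\begin{equation}\label{lr}
\sum_{k\ge0}e^{-\gamma}\frac{\gamma^k}{k!}L_k(\bs x),\qquad L_k=\frac{h_k}{\E_0h_k}.
\end{equation}
Here $\E_0$ denotes expectation under (\ref{null}). Thus $\bs x$ can be generated by drawing $K\sim\mathrm{Poisson}(\gamma)$ and then using the likelihood ratio $L_K$.

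These laws depend on $(m,n,p)$ only through $(q,a,b)$. In every calculation that involves only the eigenvalues, we therefore use the \emph{reduced parameters} $m=q$, $n=q+a$, $p=q+b$. This leaves $N$ unchanged. We shall need three further facts.

First, a density of the form $\Delta^2(\bs x)\prod g(x_i)$ on ordered vectors is multivariate totally positive of order two. Under such a density, increasing functions are positively correlated (the FKG inequality). Also, the conditional mean of an increasing function given $x_1$ is increasing in $x_1$ \cite{kr}.

Second, (\ref{null}) is the eigenvalue law of a $q\times q$ matrix $\bs B$ with density proportional to $\det(\bs B)^b\det(\bs I-\bs B)^a$ on $\bs0\prec\bs B\prec\bs I$. The pivots of $\bs I-\bs B$, that is, the ratios of its successive leading principal minors, are independent $\mathrm{Beta}(n-i+1,p)$, $i=1,\dots,q$. This is the complex form of \cite[Thm.~3.3.3]{muirhead}. For Hermitian $\bs H$ and $\bs v$ uniform on the unit sphere of $\mathbb C^d$,
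\begin{equation}\label{sphere}
\E(\bs v^\dagger\bs H\bs v)^k=h_k(\bs H)\Big/\binom{k+d-1}{k}.
\end{equation}
Hence weighting the law of $\bs B$ by $B_{11}^k$ gives the eigenvalues the likelihood ratio $L_k$.

Third, by invariance $\sqrt{\lambda_1}$ has the law of $\sigma(\sqrt\gamma)$, where
\[
\sigma(s)=\|\bs S^{-1/2}(s\bs E+\bs Z)\|,\qquad \bs S=\bs Z'\bs Z'^\dagger,
\]
and $\bs E$ has first entry one and all others zero. The function $\sigma$ is convex. The set of $(s,\bs Z,\bs S)$ with $(s\bs E+\bs Z)(s\bs E+\bs Z)^\dagger\preceq\lambda\bs S$ is convex, and $\bs S$ has a log-concave density, proportional to $\det(\bs S)^ae^{-\tr\bs S}$. By Pr\'ekopa's theorem \cite{prekopa}, $1-P_D(\alpha,s^2)$ is log-concave in $s$. It is also even. Consequently $P_D$ increases with $\gamma$, and for $\varepsilon>0$,
\begin{equation}\label{boost}
1-P_D(\alpha,(1+\varepsilon)^2\gamma)\le\frac{(1-P_D(\alpha,\gamma))^{1+\varepsilon}}{(1-\alpha)^{\varepsilon}}.
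\end{equation}

\section{Information in the Maximum Eigenvalue}\label{s3}
Let $L$ be any mixture of the $L_k$, for instance (\ref{lr}). Write
\[
L=\ell(x_1)Y,\qquad \ell(t)=\E_0[L\mid x_1=t].
\]
Thus $\ell$ is the likelihood ratio of the leading eigenvalue, and $Y$ is the conditional likelihood ratio of the others. Since $L$ is increasing, so is $\ell$. We shall bound the conditional second moment of $Y$. If $q=1$ then $Y=1$, so assume $d=q-1\ge1$.

Fix $x_1=t\in(0,1)$ and put $\chi=\prod_{j\ge2}(t-x_j)$. Consider the measure with density
\[
\chi^s\Delta^2(x_2,\dots,x_q)\prod_{j\ge2}w(x_j),\quad t>x_2>\dots>x_q>0.
\]
Let $I_s$ be its mass and $\langle\cdot\rangle_s$ the expectation after normalization. The conditional null law is the case $s=2$. The density of the law $s=1$ with respect to it is $Y_\infty=I_2/(I_1\chi)$.

Expanding $h_k$ in powers of its first argument gives
\begin{equation}\label{geom}
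\chi\,h_k(t,x_2,\dots,x_q)=t^{k+d}\Pr\{\xi_2+\dots+\xi_q\le k\},
\end{equation}
where the $\xi_j$ are independent, with $\Pr\{\xi_j=i\}=(1-x_j/t)(x_j/t)^i$ for $i\ge0$. The right side decreases in each $x_j$. Hence $Y/Y_\infty$ is decreasing, while $Y$ and $Y_\infty$ are increasing. Since $\langle Y/Y_\infty\rangle_1=1$, two applications of the FKG inequality give
\begin{align}
\langle Y^2\rangle_2&=\langle Y\cdot Y/Y_\infty\rangle_1\le\langle Y\rangle_1\nonumber\\
&=\langle Y_\infty\cdot Y/Y_\infty\rangle_1\le\langle Y_\infty\rangle_1=I_0I_2/I_1^2.\label{fkg}
\end{align}

Let $\pi_j$ be the orthonormal polynomials for $w$ on $(0,t)$, let $P_d$ be the monic multiple of $\pi_d$, and put $\mathcal K_d=\sum_{j<d}\pi_j(t)^2$. Heine's formula \cite{szego} gives $I_1/I_0=P_d(t)$. The one-point density of the ensemble with $d+1$ points gives $I_2/I_0=\mathcal K_{d+1}\int_0^tP_d^2w$. Therefore
\begin{equation}\label{heine}
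I_0I_2/I_1^2=\mathcal K_{d+1}/(\mathcal K_{d+1}-\mathcal K_d).
\end{equation}
The key step is the inequality
\begin{equation}\label{chris}
\mathcal K_d/d\le\mathcal K_{d+1}/(d+1).
\end{equation}

To prove it, let $\bs H_d$ be a $d\times d$ Hermitian matrix with density proportional to
\[
f_d(\bs H)=\det(t\bs I-\bs H)^b\det((1-t)\bs I+\bs H)^a
\]
on $\bs 0\prec\bs H\prec t\bs I$. Its eigenvalues are the numbers $t-x_j$ under the law $s=0$. That law has one-point density $w\sum_{j<d}\pi_j^2$ and a bounded two-point density. Hence, as $\varepsilon\to0$,
\begin{equation}\label{wall}
\Pr\{\lambda_{\min}(\bs H_d)<\varepsilon\}=\varepsilon w(t)\mathcal K_d+O(\varepsilon^2).
\end{equation}

Let $\bs J$ be the Schur complement of the last diagonal entry of $\bs H_{d+1}$. Then $\bs H_{d+1}=\bs J_0+\bs z\bs z^\dagger$, where $\bs J_0=\operatorname{diag}(\bs J,0)$ and $\bs z$ is the last column divided by the square root of its last entry. The change of variables from $\bs H_{d+1}$ to $\bs J$ and the last column has Jacobian one. So the density of $\bs J$ is proportional to $f_d(\bs J)$ times the integral, over the last column, of
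\[
\big(1-\bs z^\dagger(t\bs I-\bs J_0)^{-1}\bs z\big)_+^b\big(1+\bs z^\dagger((1-t)\bs I+\bs J_0)^{-1}\bs z\big)^a,
\]
where $(y)_+^0=\mathbf 1\{y>0\}$. This integral is unitarily invariant, and both factors decrease in the eigenvalues of $\bs J$. The FKG inequality yields
\begin{equation}\label{schur}
\Pr\{\lambda_{\min}(\bs H_d)<\varepsilon\}\le\Pr\{\lambda_{\min}(\bs J)<\varepsilon\}.
\end{equation}

Now let $y_1<y_2$ be the two smallest eigenvalues of $\bs H_{d+1}$, and let $\bs u$ be a unit eigenvector for $y_1$. The variable $U=1-|u_{d+1}|^2$ is independent of the eigenvalues and has mean $d/(d+1)$. Since $\bs J^{-1}$ is the leading $d\times d$ block of $\bs H_{d+1}^{-1}$, we have $\|\bs J^{-1}\|\le U/y_1+1/y_2$. Thus $\lambda_{\min}(\bs J)<\varepsilon$ forces either $y_2<\varepsilon^{2/3}$ or $y_1<U\varepsilon/(1-\varepsilon^{1/3})$. The first event has probability $O(\varepsilon^{4/3})$. By (\ref{wall}) in dimension $d+1$, the right side of (\ref{schur}) is at most
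\[
\varepsilon w(t)\mathcal K_{d+1}\,d/(d+1)+o(\varepsilon).
\]
Comparison with (\ref{wall}) proves (\ref{chris}). Combining (\ref{fkg})--(\ref{chris}), we have established the following theorem.

\begin{thm}\label{t1}
For all $m,p$ and $n\ge m$, and every mixture $L$ of the $L_k$,
\[
\E_0[Y^2\mid x_1]\le q=\min(m,p).
\]
\end{thm}

\begin{rk}
The constant cannot be lowered. For $L=L_k$, (\ref{geom}) shows that $\langle Y^2\rangle_2\to I_0I_2/I_1^2$ as $k\to\infty$. When $a=0$ we have $\pi_j(t)^2=(2j+b+1)/t^{b+1}$. Then (\ref{heine}) equals $q(q+b)/(2q+b-1)$, which tends to $q$ as $b\to\infty$.
\end{rk}

Under $\mathcal H_1$, Jensen's inequality gives $\E\log Y\le\log\E_0[\ell Y^2]\le\log q$. Next, let $\phi(\bs x)$ have level $\alpha$, and put $\bar\phi=\E_0[\phi\mid x_1]$. By the Cauchy--Schwarz inequality, its conditional power given $x_1$ is at most
\[
\min\Big\{1,\sqrt{q\bar\phi}\Big\}\le\min\{1,\alpha'\bar\phi/\alpha\}+q\alpha/(4\alpha').
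\]
The first term on the right is a test of level at most $\alpha'$ based on $x_1$. Roy's test is the most powerful such test, because $\ell$ is increasing. This proves the next corollary.

\begin{cor}
For every rank-one signal, the Kullback--Leibler divergence of $\mathcal H_1$ from $\mathcal H_0$ based on all eigenvalues exceeds that based on $\lambda_1$ by at most $\log q$. Any eigenvalue based detector of level $\alpha$ has power at most
\[
P_D(\alpha',\gamma)+q\alpha/(4\alpha')\quad\text{for every }\alpha'\in(0,1).
\]
\end{cor}

\section{ROC Comparison with an Arbitrary Detector}\label{s4}
To handle detectors that are not invariant, we use priors under which the likelihood ratio of the full data depends only on $\bs x$ \cite{ks}. This construction uses the original parameters $(m,n,p)$.

Let $\bs\Sigma^{-1}=\bs I+\bs\eta\bs\eta^\dagger$ with $\bs\eta\in\mathbb C^m$. Under the null mixture $\mathsf P$, give $\bs\eta$ a density proportional to $(1+\|\bs\eta\|^2)^{-N}$, which is integrable because $N>m$. Under the alternative mixture $\mathsf Q$, let $\bs M=\sqrt\theta\,\bs\Sigma\bs\eta\bs v^\dagger$, where $\theta>0$ and $\bs v$ is an independent uniform unit vector in $\mathbb C^p$. The SNR is then
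\[
\Gamma=\theta\|\bs\eta\|^2/(1+\|\bs\eta\|^2),
\]
and we give $\bs\eta$ a density proportional to $(1+\|\bs\eta\|^2)^{-N}e^{\Gamma}$.

Put $\bs V=\bs X\bs X^\dagger+\bs W\bs W^\dagger$. The density of the data under $\mathsf Q$ is proportional to
\begin{multline*}
e^{-\tr\bs V}\,\E_{\bs v}\int e^{-\bs\eta^\dagger\bs V\bs\eta+2\sqrt\theta\operatorname{Re}\bs\eta^\dagger\bs X\bs v}d\bs\eta\\
\propto\frac{e^{-\tr\bs V}}{\det\bs V}\,\E_{\bs v}e^{\theta\bs v^\dagger\bs X^\dagger\bs V^{-1}\bs X\bs v}.
\end{multline*}
Setting $\theta=0$ gives the density under $\mathsf P$. The nonzero eigenvalues of $\bs X^\dagger\bs V^{-1}\bs X$ are the $x_i$. By (\ref{sphere}), the likelihood ratio $L$ of the full data is therefore a mixture of the $L_k(\bs x)$.

The density of $\Gamma$ is proportional to $y^{m-1}(\theta-y)^{N-m-1}e^y$ on $(0,\theta)$, so it is log-concave. Its median is continuous in $\theta$, and lies between $\theta$ times the median of $\mathrm{Beta}(m,N-m)$ and $\theta$. Given $\gamma>0$, we may thus choose $\theta$ so that the median is $\gamma$. Log-concavity gives $\mathsf Q\{\Gamma>(1+\varepsilon)\gamma\}\le2^{-1-\varepsilon}$. Hence, for $0<\varepsilon\le1$, the event $\mathcal E=\{\gamma\le\Gamma\le(1+\varepsilon)\gamma\}$ satisfies
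\begin{equation}\label{window}
\mathsf Q(\mathcal E)\ge\varepsilon/4.
\end{equation}

Suppose that $\phi$ achieves $(\alpha,\beta,\gamma)$. Then $\E_{\mathsf P}\phi\le\alpha$ and $\E_{\mathsf Q}[\phi\mid\mathcal E]\ge\beta$. Let $t$ be Roy's threshold for $x_1$ at level $\alpha'$. Since $\ell$ is increasing with null mean one, $\ell\le1/\alpha'$ on $\{x_1\le t\}$. By the Cauchy--Schwarz inequality and Theorem~\ref{t1},
\[
\big(\E_{\mathsf Q}[\phi\mathbf 1_{x_1\le t}]\big)^2\le\E_{\mathsf P}[\phi\ell\mathbf 1_{x_1\le t}]\,\E_{\mathsf P}[\ell Y^2]\le q\alpha/\alpha'.
\]
Also $\mathsf Q\{x_1>t\mid\mathcal E\}\le P_D(\alpha',(1+\varepsilon)\gamma)$. Together with (\ref{window}), these bounds prove the following theorem.

\begin{thm}\label{t2}
Let $n\ge m$. If some detector achieves $(\alpha,\beta,\gamma)$, then for all $\alpha'\in(0,1)$ and $\varepsilon\in(0,1]$,
\[
P_D(\alpha',(1+\varepsilon)\gamma)\ge\beta-\frac4\varepsilon\sqrt{\frac{q\alpha}{\alpha'}}.
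\]
\end{thm}

It remains to compare the two detectors at the same $\alpha$ and $\beta$. For the rest of this section, fix $\beta\in(0,1)$ and $c_0>0$, assume $a\ge c_0q$, and let $A=\min\{\log(1/\alpha),a\}$ be sufficiently large. All constants depend only on $\beta$ and $c_0$. Eigenvalue calculations use the reduced parameters.

\subsection{Finite Dimensional Analysis}
Assume first that $q\le A^9$. Define the null quantile $\tau(u)$ by $\Pr\{\sigma(0)>\tau(u)\}=e^{-u}$, and put $r(u)=\operatorname{arcsinh}\tau(u)$. In the variables $r_i=\operatorname{arcsinh}\sqrt{\lambda_i}$, the null density is proportional to
\[
\prod_i\frac{\sinh^{2b+1}r_i}{\cosh^{2N-1}r_i}\prod_{i<j}\sinh^2(r_i-r_j)\sinh^2(r_i+r_j).
\]
This is log-concave on $r_1>\dots>r_q>0$. By Pr\'ekopa's theorem the survival function of $r_1$ is log-concave, so $r(u)$ is concave.

We next bound its slope. Formula (\ref{sphere}) for $(\bs I-\bs B)^{-1}$, and the $\mathrm{Beta}(a+1,p)$ law of the last pivot, give
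\[
\E_0(1+\lambda_1)^a\le\binom{a+q-1}{a}\binom{a+p}{a}\le(CN/n)^a.
\]
Hence $\cosh^2r(u)\le C(N/n)e^{u/a}$. On the other hand, $1+\lambda_1\ge1/(1-B_{11})$ and $\E_0(1-B_{11})=n/N$. Markov's inequality then gives $\cosh^2r(\log2)\ge N/(2n)$. It follows that
\begin{equation}\label{growth}
r(u)-r(\log2)\le C+u/(2a).
\end{equation}

Let $\gamma>\gamma_*$. Apply Theorem~\ref{t2} with $\varepsilon=1/A$ and $\alpha'=qA^4\alpha<1$. With $s^2=(1+1/A)\gamma$, it gives $P_D(\alpha',s^2)\ge\beta-4/A$. Put
\[
u_0=\log(1/\alpha),\quad u_1=\log(1/\alpha'),\quad u_2=\log A.
\]
Then $u_0-u_1\le13\log A$ and $u_1-u_2\ge u_0/2\ge A/2$. By concavity and (\ref{growth}), the slope $g=r'(u_1)$ satisfies $0<g\le C/A$. Concavity also gives
\[
r(u_0)-r(u_1)\le13g\log A,\quad r(u_1)-r(u_2)\ge gA/2.
\]
Since $e^{-|y|}\le\cosh(r+y)/\cosh r\le e^{|y|}$, integration yields
\[
\varepsilon_1:=\frac{\tau(u_0)-\tau(u_1)}{\tau(u_1)-\tau(u_2)}\le\frac{e^{13g\log A}-1}{1-e^{-gA/2}}\le C\frac{\log A}{A}.
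\]

The event $\{\sigma(s)>\tau(u_1),\ \sigma(0)\le\tau(u_2)\}$ has probability at least $\beta-5/A$. On this event, convexity of $\sigma$ gives
\[
\sigma((1+\varepsilon_1)s)\ge(1+\varepsilon_1)\sigma(s)-\varepsilon_1\sigma(0)>\tau(u_0).
\]
Thus $P_D(\alpha,(1+\varepsilon_1)^2s^2)\ge\beta-5/A$. Inequality (\ref{boost}) with $\varepsilon=C/A$ raises this power to $\beta$. Letting $\gamma\downarrow\gamma_*$, we obtain
\begin{equation}\label{case1}
\gR\le\big(1+C(\log A)/A\big)\gamma_*\quad\text{if }q\le A^9.
\end{equation}

\subsection{High Dimensional Analysis}
Assume now that $q>A^9$. Then $a>A$, so $\alpha=e^{-A}$. Define
\[
\rho=\sqrt{\frac{pq}{n(N-q)}},\qquad\gc=\frac{N\rho}{1-\rho}.
\]
This is the phase transition threshold, written $p\bar\gamma_{\mathrm p}$ in \cite{source}. We have $\rho\le\sqrt{q/n}\le(1+c_0)^{-1/2}$ and $\sqrt{pq}\le N\rho\le2p$. Hence $1-\rho\ge c$ and $q\le\gc\le Cp$. We shall show that both $\gamma_*$ and $\gR$ are close to $\gc$, whatever the remaining aspect ratios are.

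\subsubsection{Lower bound for every detector}
Expand $x^{k+q-1}=\sum_ic_i\pi_i(x)$, where the $\pi_i$ are now orthonormal for $w$ on $(0,1)$. Up to sign, $h_k\Delta$ is the determinant formed from $1,x,\dots,x^{q-2},x^{k+q-1}$. The determinants formed from $\pi_0,\dots,\pi_{q-2},\pi_i$, for $i\ge q-1$, are orthogonal and have equal norms. The first of them is a multiple of $\Delta$. Therefore
\[
\E_0L_k^2=\sum_{j=0}^kc_{q-1+j}^2/c_{q-1}^2.
\]
Rodrigues' formula shows that $c_i^2$ is proportional, as a function of $i$, to
\[
\frac{(2i+a+b+1)\,(a+i)!\,(a+b+i)!}{i!\,(b+i)!\,[(k+q-1-i)!\,(k+q+a+b+i)!]^2}.
\]
Consequently
\[
\frac{c_{q+j}^2}{c_{q-1+j}^2}=\frac{(k-j)^2(n+j)(N-q+j)}{(N+k+j)^2(q+j)(p+j)}\cdot\frac{N+2j+1}{N+2j-1}.
\]
Since $n\ge q$ and $N-q\ge p$, the first fraction is at most $y^2$, where $y=k/((N+k)\rho)$. The second fraction telescopes. For $k\le(1-1/A)\gc$ we have $1-y\ge(1-\rho)/A$, and so
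\begin{equation}\label{chi}
\E_0L_k^2\le\sum_{j\ge0}(2j+1)y^{2j}\le(1-y)^{-2}\le CA^2.
\end{equation}

Suppose that $\phi$ achieves $(\alpha,\beta,\gamma)$ with $\gamma=(1-3/A)\gc$. Construct $\mathsf P,\mathsf Q,L$ and $\mathcal E$ as above, with $\varepsilon=1/A$. The event $\mathcal D=\{L>\alpha^{-1/2}\}$ depends only on $\bs x$ and has null probability at most $\sqrt\alpha$. On $\mathcal E$ the SNR is at most $(1-2/A)\gc$. The Poisson index $K$ then exceeds $(1-1/A)\gc$ with probability at most $A^2/q$. By (\ref{chi}) and the Cauchy--Schwarz inequality,
\[
\mathsf Q(\mathcal D\mid\mathcal E)\le CA\alpha^{1/4}+A^2/q.
\]
By (\ref{window}), $\E_{\mathsf Q}[\phi\mathbf 1_{\mathcal D^c}\mid\mathcal E]\le4A\sqrt\alpha$. For large $A$ these two bounds add up to less than $\beta$, a contradiction. Hence
\begin{equation}\label{lower}
\gamma_*\ge(1-3/A)\gc.
\end{equation}

\subsubsection{The threshold of Roy's test}
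We use the model of Killip and Nenciu \cite{kn}, rescaled to $(0,1)$; see also \cite{es}. Let $\vartheta_0=0$, and let $\vartheta_1,\dots,\vartheta_{2q-1}\in(0,\pi/2)$ be independent, with
\begin{align*}
\sin^2\vartheta_{2i+1}&\sim\mathrm{Beta}(p-i,n-i),\\
\sin^2\vartheta_{2i}&\sim\mathrm{Beta}(q-i,N-q-i+1).
\end{align*}
Let $\bs T$ be the symmetric tridiagonal matrix, indexed by $0,\dots,2q-1$, with zero diagonal and $T_{j-1,j}=\cos\vartheta_{j-1}\sin\vartheta_j$. Its eigenvalues are $\pm\sqrt{x_i}$, where $\bs x$ has the law (\ref{null}). Moreover, $\sin^2\vartheta_1=\sum D_ix_i$, where the spectral weights $D_i$ are uniform on the simplex and independent of $\bs x$. By (\ref{sphere}), the likelihood ratio $L_k$ is obtained by changing only the law of $\sin^2\vartheta_1$, to $\mathrm{Beta}(p+k,n)$.

Each $\vartheta_j$, $j\ge1$, is the polar angle of a vector $(\sqrt{G'},\sqrt G)$, where $G,G'$ are independent gamma variables whose shapes are the two beta parameters. For $G\sim\mathrm{Gamma}(u)$, Chernoff's bound gives $\Pr\{|\sqrt G-\sqrt u|>y\}\le2e^{-y^2}$. Let $\mathcal G$ be the event that all these deviations are at most $q^{1/4}$. It fails with probability at most $8qe^{-\sqrt q}\le\alpha$.

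For $0\le i<q$, let $\omega_i$ and $\psi_i$ be the polar angles of
\[
(\sqrt{n-i},\sqrt{p-i})\quad\text{and}\quad(\sqrt{N-q-i},\sqrt{q-i}).
\]
Both vectors have length $\sqrt{N-2i}\ge c\sqrt N$. Write $\omega=\omega_0$ and $\psi=\psi_0$, so that $\rho=\tan\omega\tan\psi$. Put
\[
\mu=\sin(\omega+\psi),\quad\kappa=\cos\omega\sin\psi=\frac{\sqrt{nq}}N,\quad\delta=q^{-1/4}\kappa.
\]

Under $\mathcal H_0$ and on $\mathcal G$, the angles $\vartheta_{2i\pm1}$ are within $Cq^{1/4}/\sqrt N$ of $\omega_i$, and $\vartheta_{2i},\vartheta_{2i+2}$ are equally close to $\psi_i$. This applies to all indices between $1$ and $2q-1$. In these neighborhoods, the products $\sin\omega_i\cos\psi_i$ and $\cos\omega_i\sin\psi_i$ have partial derivatives of size $O(\sqrt{n/N})$. Each entry $T_{j-1,j}$ with $j\ge2$ therefore differs from the corresponding product by $O(\delta)$.

A direct calculation gives
\[
\cos(\omega_i+\psi_i)=\frac{a}{\sqrt{(n-i)(N-q-i)}+\sqrt{(p-i)(q-i)}},
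\]
so $\sin(\omega_i+\psi_i)\le\mu$. Also $\sin\omega\le\mu\cos\psi$ and $\cos^2\psi\ge1/2$. Hence $\bs u=(\cos\psi,1,\dots,1)^T$ satisfies $\bs T\bs u\le(\mu+C_1\delta)\bs u$ entrywise, for a constant $C_1$. Since $\bs T$ is nonnegative, $\sqrt{x_1}\le\mu+C_1\delta$ on $\mathcal G$. Roy's level-$\alpha$ threshold for $\sqrt{x_1}$ is thus at most $\mu+C_1\delta$.

\subsubsection{The power of Roy's test}
Let $\gamma=(1+2/A)\gc$. With probability at least $1-CA^2/q-\alpha\ge\beta$, we have $(1+1/A)\gc\le K\le2\gc$ and $\mathcal G$ holds, with the shape $p+K$ in place of $p$ for $\vartheta_1$. We show that Roy's test rejects on this event, by exhibiting a test vector $\bs v$.

Put $v_1=\cos\omega/\cos\vartheta_1$ and $v_0=v_1\sin\vartheta_1/\mu$. The gamma variables of $\vartheta_1$ give
\[
v_1^2=\frac nN\Big(1+\frac G{G'}\Big)=1+\frac KN+O(q^{-1/4}\rho).
\]
Here we used $K\le Cp$ and $(p/N)(p^{-1/2}+n^{-1/2})\le C\rho/\sqrt q$. It follows that
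\begin{equation}\label{v1}
v_1^2\ge(1-\rho)^{-1}+c\r/A.
\end{equation}
Moreover $v_1\le C$, and $v_0=\cos\omega\tan\vartheta_1/\mu\le C$ because $\mu\ge\sin\omega$. With $R=\lceil q^{1/8}\rceil$, complete the vector by
\[
v_{2i}=v_{2i+1}=\big(1-(i-1)/R\big)_+,\quad i\ge1.
\]
Then $\|\bs v\|^2\le CR$.

For $i\le R$, the angles $\omega_i,\psi_i$ are within $CR/\sqrt N$ of $\omega,\psi$. So for $3\le j\le2R+1$, up to $O(\delta)$, the entry $T_{j-1,j}$ equals $\mu-\kappa$ if $j$ is odd and $\kappa$ if $j$ is even. The form $\bs v^T(\bs T-\mu\bs I)\bs v$ now splits into three parts. Coordinates $0$ and $1$ contribute $(v_1^2(1-\mu^2)-\cos^2\omega)/\mu$. The link between coordinates $1$ and $2$ contributes $2\cos\omega\sin\vartheta_2=2\kappa+O(\delta)$. The remaining coordinates contribute $-\kappa(1+1/R)+O(R\delta)$.

Since $1-\mu^2=(1-\rho)^2\cos^2\omega\cos^2\psi$, the first part equals $-\kappa$ when $v_1^2=(1-\rho)^{-1}$. By (\ref{v1}), it exceeds $-\kappa$ by at least
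\[
\frac{c\rho\cos^2\omega\cos^2\psi}{A\mu}=\frac{c\kappa(\mu-\kappa)}{A\mu}\ge\frac{c\kappa}{2A},
\]
where the last step uses $\omega\ge\psi$. Altogether,
\[
\bs v^T\big(\bs T-(\mu+C_1\delta)\bs I\big)\bs v\ge\kappa\big(c/A-Cq^{-1/8}\big).
\]
This is positive, because $q>A^9$ and $A$ is large. Thus $\sqrt{x_1}$ exceeds Roy's threshold, and $\gR\le(1+2/A)\gc$. In view of (\ref{case1}) and (\ref{lower}), we have proved our main result.

\begin{thm}\label{t3}
For every $\beta\in(0,1)$ and $c_0>0$ there are constants $C$ and $A_0$ with the following property. For all $m,n,p,\alpha$ such that $n-m\ge c_0\min(m,p)$ and $A=\min\{\log(1/\alpha),n-m\}\ge A_0$,
\[
\gamma_*\le\gR\le\Big(1+C\frac{\log A}{A}\Big)\gamma_*.
\]
\end{thm}

\section{Limits of the Largest Eigenvalue Test}
We finally exhibit two situations in which another eigenvalue based test needs less SNR than Roy's. The parameters are again the reduced ones.

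\subsection{Few Noise-Only Samples}
Fix $a\ge0$ and $\alpha<\beta$, and let $q\to\infty$. Constants may now depend on $a,\alpha,\beta$. Only the first column of $\sqrt\gamma\bs E+\bs Z$ is non-central, and its squared norm is $\mathrm{Gamma}(q+K)$. By unitary invariance we may give it a uniform direction without changing the law of $\lambda_1$. Thus $\bs X\bs X^\dagger$ may be replaced by $\bs R+\bs D$, where $\bs R$ is central Wishart, $\bs D\succeq\bs0$, and $\tr\bs D\sim\mathrm{Gamma}(K)$ is independent of $\bs R$.

Let $\lambda$ be Roy's threshold for $\lambda_1$. Translating $\bs S$ by $\bs D/\lambda$ multiplies its density by at least $e^{-\tr\bs D/\lambda}$. Hence
\[
1-P_D(\alpha,\gamma)\ge(1-\alpha)\E e^{-\tr\bs D/\lambda}=(1-\alpha)e^{-\gamma/(1+\lambda)},
\]
and $\gR\ge c\lambda$. Under $\mathcal H_0$, the lowest eigenvector of $\bs S$ gives $\lambda_1\ge G/\lambda_{\min}(\bs S)$ with $G\sim\mathrm{Gamma}(p)$. For fixed $a$, the variable $q\lambda_{\min}(\bs S)$ converges in law \cite{forrester}. Therefore $\lambda\ge cpq$, and $\gR\ge cpq$.

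Consider instead Wilks' statistic $-\log\det(\bs I-\bs B)$. Under $L_k$ the pivots stay independent, and only the first changes its law, to $\mathrm{Beta}(n,p+k)$. The logarithm of a $\mathrm{Beta}(u,u')$ variable has variance at most $2/u$ for $u\ge1$. So for every $k$ the statistic has variance at most $2(1+\log q)$. Its mean exceeds the null mean by
\[
\sum_{j=0}^{k-1}\frac1{N+j}\ge\log(1+k/N).
\]
Chebyshev's inequality, applied to the statistic and to $K$, gives $\gamma_*\le Ne^{C\sqrt{\log q}}$. Since $N\le Cp$, for large $q$ we get
\begin{equation}\label{fail}
\gR/\gamma_*\ge q\,e^{-C\sqrt{\log q}}.
\end{equation}

\subsection{The Rate of Convergence}
Let $p=m\ge2$, $n=2m$ and $\nu=m+1$, and let $\alpha\to0$ with $m$ fixed. Define $\chi$, $I_s$, $\langle\cdot\rangle_s$ and $Y_\infty$ as in Section~\ref{s3}, but with $t=1$. We compare the rejection regions
\[
\{1-x_1\le u\}\quad\text{and}\quad\{1-x_1\le uY_\infty^{1/\nu}\}.
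\]
By (\ref{null}), dominated convergence and $\langle Y_\infty\rangle_2=1$, their null probabilities are asymptotic to the same multiple of $u^\nu$ as $u\to0$. Their level-$\alpha$ thresholds are therefore asymptotically equal.

As $\gamma\to\infty$, we have $K/\gamma\to1$ in probability. Formula (\ref{geom}) and dominated convergence then show that $\gamma(1-x_1)$ and $(x_2,\dots,x_q)$ converge jointly in law. The limits are independent: the first is $G\sim\mathrm{Gamma}(\nu)$, and the second has the law $s=1$. If $\gamma u\to g\in(0,\infty]$, the two powers tend to $\Pr\{G\le g\}$ and $\Pr\{G\le gY_\infty^{1/\nu}\}$. In particular, $\gR u$ tends to the $\beta$-quantile $g_\beta$ of $G$.

The pivot decomposition in dimension $m-1$ gives, for $0\le s\le2$,
\[
\frac{d^2}{ds^2}\log I_s=\sum_{i=1}^{m-1}\sum_{j=0}^{m-2}\frac1{(m+s+i+j)^2}\in\Big[\frac1{25},1\Big].
\]
Under the law $s=1$, the variable $\log Y_\infty$ thus has variance at most one. By Taylor's formula for $\log I_s$, its mean lies in $[1/50,1/2]$.

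Let $H(y)=\Pr\{G\le g_\beta e^{y/\nu}\}$, so that $H(0)=\beta$. By Stirling's formula, the density of $\sqrt\nu\log(G/\nu)$ tends to the standard normal density and has a uniformly bounded derivative. Hence $H'(0)\ge c/\sqrt\nu$ and $|H''|\le C/\nu$. For large $m$,
\[
\big\langle H(\log Y_\infty-\tfrac1{100})\big\rangle_1\ge\beta+\frac{c}{100\sqrt\nu}-\frac C\nu>\beta.
\]
So, once $\alpha$ is small, the second test has power at least $\beta$ at every SNR of at least $e^{-1/(100\nu)}\gR$. Together with (\ref{fail}), this gives the last theorem.

\begin{thm}\label{t4}
Fix $\beta\in(0,1)$.

(i) If $\alpha\in(0,\beta)$ and $n-m\ge0$ are fixed and $q=\min(m,p)\to\infty$, then $\gR/\gamma_*\ge q^{1-o(1)}$.

(ii) Let $p=m$ and $n=2m$, with $m$ sufficiently large. Then
\[
\liminf_{\alpha\to0}\frac{\gR}{\gamma_*}\ge1+\frac1{100(m+1)}.
\]
Since $A=m$ in this limit, the term $C(\log A)/A$ in Theorem~\ref{t3} cannot in general be replaced by $o(1/A)$.
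\end{thm}

\section{Conclusion}
For a rank-one signal in complex Gaussian noise, the eigenvalues below the leading one add at most $\log\min(m,p)$ nats of divergence. If the surplus $n-m$ of noise-only samples is large and at least proportional to $\min(m,p)$, then at small false alarm rates no detector saves more than a small fraction of the SNR that Roy's test needs in the worst case. This holds uniformly in the system size. With a fixed surplus and a fixed false alarm rate, the loss is unbounded. We have not determined whether the factor $\log A$ is necessary, and our lower bound on the rate concerns only the case $A=n-m$. Real-valued noise is not covered.

\medskip
\noindent{\it Typographical correction}: display (\ref{v1}) should read $v_1^2\ge(1-\rho)^{-1}+c\rho/A$, which is the form used in the proof.
\end{document}
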